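# Characterizing the Cost of Privacy via Causal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy can multiply the number of records needed to learn a predictor by an unbounded factor. Tople, Sharma and Nori (2020) proposed that causal predictors are easier to protect than associational ones. We prove an exact form of this thesis. Consider a causal diagram, possibly with hidden variables and selection bias, whose mechanisms are drawn independently from known priors. If a simple graphical criterion certifies that the association between features and label is causal, then every learner that uses $n$ records is matched, to any fixed accuracy, by a pure differentially private learner that uses $O(n)$ records. This needs no hypothesis class, public data or bound on the dimension. On every other diagram the overhead is unbounded, even for approximate privacy and even for beating a random guess. For causal tasks we also determine the optimal overhead for noiseless labels, show that one private model can match every non-private learner in all test environments at once, and give a prior-free guarantee in terms of algorithmic mutual information.

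## 1 Introduction

Trained models can reveal which records they were trained on (Shokri et al., 2017). Differential privacy prevents this (Dwork et al., 2006), but it can be very expensive. Thresholds on the line are learnable from a few records and are not privately learnable from any number (Alon et al., 2019b). Simple clustering tasks force accurate learners to memorize their data (Brown et al., 2021; Feldman et al., 2025). Which prediction tasks are safe from these phenomena?

Tople et al. (2020) suggested an answer: those in which the features cause the label. Their theorems compare a causal and an associational risk minimizer. They do not bound the number of records that privacy costs, and they leave unknown causal features, hidden confounders and selection bias to future work. Their argument rests on the invariance of the causal mechanism across environments. Later experiments found that generalizing to new environments does not by itself protect membership (Mahajan et al., 2021).

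**Our Approach.** We use a different property of causal systems: the mechanism that produces an effect is chosen *independently* of the distribution of its causes (Janzing & Schölkopf, 2010; Schölkopf et al., 2012). The features then carry no information about the mechanism, and each label carries only a few bits. A private learner can afford to extract that much. Without independence, the features can carry arbitrarily many useful bits, and a learner may be unable to use them without exposing a record.

We prove that **privacy has bounded overhead on all models of a diagram if and only if the diagram makes the association between features and label causal.** Our contributions are the following.

- We give a graphical dichotomy between constant and unbounded overhead, which covers hidden confounding and selection bias (Theorems 1, 2 and 6). The learner need not know which features are causal (Corollary 1).
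- For noiseless causal tasks, the worst-case overhead for keeping error $O(\alpha)$ under $\epsilon$-differential privacy is $\Theta(\log(1/\alpha)/\epsilon)$ (Theorem 3).
- One private model matches every $n$-record learner in every test environment. It uses $O(n)$ records if all label probabilities are bounded below, and $O(n^2)$ in general (Theorem 4).
- A single private learner, given no prior, competes with every algorithm on each individual task. Its extra cost is governed by the algorithmic information shared by the environment and the mechanism (Theorem 5).

The results concern sample size. We make no claim about running time.

## 2 Independence Property of Causal Models

### 2.1 Background: Causal Model

A *diagram* is a finite directed acyclic graph with a label node $Y$, a nonempty set $X$ of feature nodes, and a childless selection node $Z$. These are disjoint, and all other nodes are hidden. If there is no selection, $Z$ is isolated.

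A *structural model* gives each node a finite alphabet and a table of probabilities conditional on its parents (Pearl, 2009). The label takes $m\ge2$ values, and $Z$ is binary with $\Pr(Z=1)>0$. A *record* is a draw of $(X,Y)$ given $Z=1$. We write its law as $P\otimes f$. The *environment* $P$ is the law of the features, and the *mechanism* $f(y\mid x)$ is the conditional law of the label.

Fix a finite set of predictions and a loss $\ell(a,y)\in[0,1]$. The loss of a model $h$ at an input $x$ is
$$\mathcal L_{x,f}(h)=\sum_y f(y\mid x)\,\ell(h(x),y),$$
and $\mathcal L_{P,f}(h)$ is its average over $x\sim P$. A *task* is a joint law of $(P,f)$. An $n$-record learner $A$ receives $S\sim(P\otimes f)^n$ and has *risk*
$$\mathcal R(A)=\mathbb E\,\mathcal L_{P,f}(A(S)).$$
The expectation covers the task, the sample and the learner's coins. Risk under the 0–1 loss is called *error*. Logarithms are natural unless marked otherwise.

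### 2.2 Separating the Mechanism from the Environment

**Definition 1 (Independent Prior).** An independent prior on a diagram fixes the alphabets and draws the tables of different nodes independently. Each table may have any distribution.

This is the usual global parameter independence for Bayesian networks (Heckerman et al., 1995). An independent prior defines a task, and learners may depend on it.

Let $U_X$ and $U_Z$ be the sets of ancestors of $X$ and of $Z$, where a node counts as its own ancestor. Let $U_Y$ consist of $Y$ and all nodes with a directed path to $Y$ that contains no node of $X$.

**Definition 2 (Causal Diagram).** We call a diagram *causal* if

1. $U_Y\cap U_X=\emptyset$, and
2. $U_Z$ does not meet both $U_X$ and $U_Y$.

The first condition is Pearl's graphical condition for $\Pr(y\mid x)=\Pr(y\mid \mathrm{do}(x))$. The second says that selection does not link the two sides. Without selection, using the parents of $Y$ as features is always causal, and including a child of $Y$ never is. In the examples below, $U$ is hidden.

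| Diagram | Description | Causal |
|---|---|---|
| $X\to U\to Y$ | hidden mediator | yes |
| $Z\leftarrow X\to Y$ | selection on the features | yes |
| $X\to Y\leftarrow U\to Z$ | selection on another cause | yes |
| $Y\to X$ | anticausal prediction | no |
| $X\leftarrow U\to Y$ | hidden confounder | no |
| $X\to Y\to Z$ | case-control sampling | no |

**Lemma 1.** *Under an independent prior on a causal diagram, $P$ and $f$ are independent. Here $f(\cdot\mid x)$ is defined for every $x$ as the law of the counterfactual label $Y_x$ in the selected population.*

*Proof.* Write each node as a function of its table, its parents and its own independent noise. Every parent of a node of $U_Y$ lies in $U_Y$ or in $X$. Fixing the features to $x$ and evaluating the nodes of $U_Y$ therefore defines $Y_x$, and $Y=Y_X$. The variables $X$, $Z$ and $(Y_x)_x$ depend only on the tables and noises in $U_X$, $U_Z$ and $U_Y$ respectively.

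Suppose $U_Z\cap U_Y=\emptyset$. Given the tables, $(X,Z)$ is independent of $Y_x$. So $f(\cdot\mid x)$ is the law of $Y_x$ and depends only on the tables in $U_Y$, while $P$ depends only on those in $U_X\cup U_Z$.

Suppose instead $U_Z\cap U_X=\emptyset$. Given the tables, $X$ is independent of $(Z,Y_x)$. So $f(\cdot\mid x)$ is the law of $Y_x$ given $Z=1$ and depends only on the tables in $U_Y\cup U_Z$, while $P$ depends only on those in $U_X$.

In both cases the two sets of tables are disjoint. ∎

Our learners use a *reference prior* $\Lambda$ on mechanisms. The next quantity measures both dependence and a wrong choice of $\Lambda$.

**Definition 3 (Dependence).** Let $\Lambda_P$ be the law of $f$ given $P$. The dependence of a task relative to $\Lambda$ is
$$J=\mathbb E\,\mathrm{KL}(\Lambda_P\,\|\,\Lambda)=I(P;f)+\mathrm{KL}(\mathrm{law}(f)\,\|\,\Lambda).$$

By Lemma 1, an independent prior on a causal diagram has $J=0$ for $\Lambda=\mathrm{law}(f)$.

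## 3 Main Result: Cheap Privacy Is Equivalent to Causality

**Definition 4 (Differential Privacy; Dwork et al., 2006).** A learner $M$ is $(\epsilon,\delta)$-DP if
$$\Pr(M(S)\in E)\le e^\epsilon\Pr(M(S')\in E)+\delta$$
for every event $E$ and all datasets $S,S'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

All our privacy guarantees hold for arbitrary datasets. The causal assumptions are used only for accuracy. Throughout, $\epsilon\in(0,1]$ and $\gamma\in(0,1/2)$.

**Theorem 1 (Dichotomy).** *Fix a diagram.*

1. *Suppose it is causal. For every independent prior, every loss, and all $n,\epsilon,\gamma$, there is an $\epsilon$-DP learner that uses*
$$O\!\left(\frac{m\log m}{\gamma^3\min\{\epsilon,\gamma\}}\cdot n\right)$$
*records and whose risk exceeds that of any $n$-record learner by at most $\gamma$. The implied constant is absolute.*
2. *Suppose it is not causal. For all $N,\epsilon,\gamma$, there is an independent prior with binary labels on which some $12$-record learner has error at most $0.01$, while every $(\epsilon,\gamma/(50N))$-DP learner with $N$ records has error greater than $1/2-\gamma$.*

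The order $1/N$ of $\delta$ in the second part is optimal, because using 12 randomly chosen records is $(0,12/N)$-DP.

### 3.1 Differential Privacy Guarantees

For a label distribution $p$, let $a(p)$ be a fixed minimizer of $\sum_y p(y)\ell(a,y)$. A list of mechanisms $\mathbf g=(g_1,\dots,g_k)$ defines the *ensemble*
$$h_{\mathbf g}(x)=a\Big(\tfrac1k\textstyle\sum_{j}g_j(\cdot\mid x)\Big).$$
Set $k=\lceil 9m/\gamma^2\rceil$ and $\lambda=\min\{\epsilon/2,\gamma\}$. Given $N$ records, the learner $M_1$ outputs $h_{\mathbf g}$, where $\mathbf g$ is drawn with probability proportional to
$$\exp\Big(-\lambda\sum_{i=1}^N\ell(h_{\mathbf g}(x_i),y_i)\Big)\,\Lambda^k(d\mathbf g).$$

**Theorem 2.** *$M_1$ is $\epsilon$-DP. If $N\ge 2k(n\log m+J)/(\lambda\gamma)$, then $\mathcal R(M_1)\le\mathcal R(A)+\gamma$ for every $n$-record learner $A$, even one that is told $P$.*

*Proof Sketch.* The best $n$-record learner acts on the posterior mean of $f$. An ensemble of $k$ posterior draws does nearly as well. The posterior is within $n\log m+J$ nats of $\Lambda$ on average, so such an ensemble is cheap to select privately. The full proof is in Suppl. Section A.

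The learner $A$ may be far from recovering $f$, so the theorem covers the whole learning curve. It also applies to individual mechanisms and to unknown causal features.

**Corollary 1.**

1. *Fix $P$, $A$ and $t>0$, and take $N$ as in Theorem 2 with $J=t$. The set of mechanisms $f$ for which $M_1$ has expected loss more than $\gamma$ above that of $A$ on $P\otimes f$ has $\Lambda$-measure less than $e^{-t}$.*
2. *Fix an independent prior on any diagram. Let $\Lambda=\sum_T w_T\Lambda_T$ be a mixture over feature subsets $T\subseteq X$, where mechanisms drawn from $\Lambda_T$ read only $T$. Suppose that for some $T$, the diagram with feature set $T$ is causal and its mechanism has law $\Lambda_T$. Then Theorem 2 holds with $J=\log(1/w_T)$ against every learner that reads only the features in $T$.*

For example, not knowing which $s$ of $p$ features are causal adds at most $s\log p$ to $n\log m$.

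When the non-private learner does recover the mechanism, the overhead is only logarithmic. Let $\alpha\in(0,1/4]$, and set
$$L=\log(m/\alpha),\qquad \tau=\frac{\epsilon}{2L},\qquad \tilde g=(1-\alpha)g+\frac\alpha m .$$
The learner $M_2$ draws $\hat g$ with probability proportional to $\prod_{i}\tilde g(y_i\mid x_i)^\tau\,\Lambda(dg)$. We measure accuracy by the excess cross-entropy of $\tilde g$ and by Hellinger distance:
$$\Delta(g)=\mathbb E_{x\sim P}\,\mathrm{KL}\big(f(\cdot\mid x)\,\|\,\tilde g(\cdot\mid x)\big),\qquad H^2(f,g)=\mathbb E_{x\sim P}\sum_y\Big(\sqrt{f(y\mid x)}-\sqrt{g(y\mid x)}\Big)^2 .$$

**Theorem 3.** *$M_2$ is $\epsilon$-DP. Let it use $N\ge 8nL/\epsilon$ records.*

1. *Suppose $f$ and the draws from $\Lambda$ assign labels deterministically. If some $n$-record learner has error at most $\alpha$, then $M_2$ has error at most $12\alpha+8J/(\epsilon N)$.*
2. *In general, if some $n$-record learner outputs a mechanism with $\mathbb E H^2(f,A(S))\le\alpha$, then $\mathbb E\Delta(\hat g)\le L\,\big(96\alpha+8J/(\epsilon N)\big)$.*
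3. *The overhead in part 1 is optimal. Let $C\ge1$, $n\ge\log(4C)$ and $\alpha<1/(8C)$. There is a binary deterministic task with fixed $P$, and hence $J=0$, on which $n$ records give error at most $\alpha$, while every $\epsilon$-DP learner with error at most $C\alpha$ needs at least $\dfrac{n\log(1/(8C\alpha))}{4\epsilon\log(4C)}$ records.*

The proof is in Suppl. Section B.

### 3.2 Generalization to New Environments

A main reason to learn a causal model is to use it after the environment changes. Theorem 2 does not help there, since the training loss need not say how a model behaves on inputs that never occur in training. We show that extrapolation also survives privacy.

Let $k$ be as above and $\eta=\epsilon/(4km)$. The learner $M_3$ keeps each label with probability $\eta$ and otherwise replaces it by a uniform label. Call the results $\tilde y_i$. It then outputs the ensemble of $k$ independent draws from the posterior, which is proportional to
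$$\prod_{i=1}^N\Big(\eta\, g(\tilde y_i\mid x_i)+\frac{1-\eta}{m}\Big)\,\Lambda(dg).$$

**Theorem 4.** *$M_3$ is $\epsilon$-DP. Suppose $f\sim\Lambda$ is independent of $P$, and almost surely $f(y\mid x)\ge c$ for all $x,y$, where $c\ge0$. If*
$$N\ \ge\ \frac{9mn}{\eta^2\gamma^2}\,\min\Big\{\frac1c,\ \frac{3mn}{\gamma}\Big\},$$
*then for every $n$-record learner $A$ and **every input** $x$,*
$$\mathbb E\big[\mathcal L_{x,f}(M_3)\mid P\big]\ \le\ \mathbb E\big[\mathcal L_{x,f}(A)\mid P\big]+\gamma .$$
*The same comparison therefore holds in every test environment $P^*$ such that $(P,P^*)$ is independent of $f$.*

*Proof Sketch.* The expected behavior of $A$ at $x$ has an unbiased estimator built from the noisy records. Undoing the noise inflates its degree-$j$ component exponentially in $j$. Averaging over all $n$-subsets shrinks the variance of that component by $(n/N)^j$. So some rule based on noisy records imitates $A$ at $x$. The posterior does at least as well, without knowing $A$ or $x$. The full proof is in Suppl. Section C.

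The learner sees no data from $P^*$, and no overlap between $P$ and $P^*$ is required.

### 3.3 Guarantees without a Prior

Janzing and Schölkopf (2010) formulate independence for a single system: a description of $P$ should not shorten the description of $f$. This also suffices for privacy.

Fix $m$, and let inputs be binary strings. In this subsection an environment is a finitely supported rational distribution. A mechanism is a finite rational table, extended by uniform labels elsewhere. Let $K$ denote prefix Kolmogorov complexity, and put $I(P:f)=K(f)-K(f\mid P)$. We run $M_2$ with the universal prior $\Lambda(g)\propto2^{-K(g)}$. This prior is not computable, but it is the same for every task.

**Theorem 5.** *Fix one pair $(P,f)$ and a rational $\alpha\in(0,1/4]$. Suppose some randomized algorithm $A$ outputs a mechanism with $\mathbb E H^2(f,A(S))\le\alpha$ from $n$ records of $P\otimes f$. If $N\ge16nL/\epsilon$, then*
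$$\mathbb E\Delta(\hat g)\le L\Big(144\alpha+\frac{8J_K}{\epsilon N}\Big),\qquad J_K=\max\{I(P:f),0\}+K(A,n,\alpha)+O\big(\log(2+K(f))\big).$$

The algorithm $A$ has to succeed only on this one pair. The proof is in Suppl. Section D.

### 3.4 Membership Attacks on Non-Causal Tasks

An *attack* knows the structural model, sees the predictions of the trained model, and flags some records as members. Non-members below come from the training distribution, so the attack cannot exploit a distribution shift.

**Theorem 6.** *Fix a diagram that is not causal. For all integers $d,N\ge1$ and all $\gamma,\zeta\in(0,1/2)$, there are an independent prior with binary labels and an attack with the following properties.*

1. *Some learner with $n=12d$ records has error at most $0.01$.*
2. *Against every $N$-record learner with error at most $1/2-\gamma$, the attack flags at least $\gamma n/300$ training records in expectation. It flags a fresh record with probability at most $\zeta$.*

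*The features consist of an index in $[d]$ and $O\big(1+N^2\log(1/\zeta)/(\gamma d)^2\big)$ bits.*

So every useful model exposes a constant fraction of the number of records that the task requires. The proof is in Suppl. Section E.

*Proof of Theorem 1.* Part 1 follows from Lemma 1 and Theorem 2. For part 2, apply Theorem 6 with $d=1$ and $\zeta<\gamma e^{-\epsilon}/(50N)$. Replace the $i$th training record by a fresh one. Differential privacy then shows that the original $i$th record is flagged with probability at most $e^\epsilon\zeta+\gamma/(50N)$. Fewer than $\gamma/25$ records are flagged in expectation, so the error must exceed $1/2-\gamma$. ∎

The tasks of Theorem 6 can also be written on the diagram $X\to Y$, with *dependent* tables $P$ and $f$. The mechanism is then invariant under interventions on $X$, and privacy is just as expensive. Invariance therefore cannot replace independence in Theorem 1.

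## 4 Related Work

**Causal learning and privacy.** The connection is due to Tople et al. (2020). It has been pursued for synthetic data (Chandrasekaran et al., 2021), domain generalization (Mahajan et al., 2021) and distribution inference (Hartmann et al., 2023). These works compare particular causal and associational learners. Schölkopf et al. (2012) argued from independence that unlabeled data should help only in the anticausal direction. We are not aware of an earlier graphical characterization of the cost of privacy.

**The cost of private learning.** In the worst case, approximate private learnability is equivalent to finite Littlestone dimension (Alon et al., 2019b; Bun et al., 2020). Sample complexity has been characterized for pure privacy by Beimel et al. (2019) and for approximate privacy by Dharangutte and Sanyal (2026). Public data removes the obstruction for VC classes (Alon et al., 2019a).

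The closest positive result is that of Nachum and Yehudayoff (2019). For a prior on a VC class and noiseless labels, they give a learner that reveals little mutual information on average under every input distribution. Similarly, VC dimension governs one-way communication under product distributions (Kremer et al., 1999), with an extension to bounded mutual information by Jain and Zhang (2009). One-way communication is in turn tied to pure private learning (Feldman & Xiao, 2015). Our upper bounds need no concept class, allow noise, compete with arbitrary learners, and extend to new environments.

**Sources of the techniques.** $M_1$ and $M_2$ are exponential mechanisms (McSherry & Talwar, 2007). The privacy of posterior sampling with bounded likelihoods is due to Dimitrakakis et al. (2014) and Wang et al. (2015). We use PAC-Bayesian and localization arguments (Zhang, 2006; Catoni, 2007), Maurey's sampling argument, and the information bounds of Haussler et al. (1994) and Haussler and Opper (1997). Theorem 4 combines unbiased noise correction (Natarajan et al., 2013) with U-statistics (Hoeffding, 1948). The counting step in Theorem 5 is in the style of Vereshchagin and Vitányi (2010).

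The hard distribution in Theorem 6 is the Boolean cluster problem of Feldman et al. (2025), whose memorization bounds already imply privacy lower bounds for it. We give it the Beta prior of Steinke and Ullman (2017) and adapt the tracing attack of Dwork et al. (2015) to arbitrary classifiers. We then realize it on every non-causal diagram.

## 5 Conclusion and Future Work

When mechanisms are independent, the diagrams on which privacy always has bounded overhead are exactly the causal ones. The negative half exhibits hard models on each non-causal diagram; it does not say that all their models are hard.

Three questions remain open. We do not know whether the quadratic sample size in Theorem 4 is necessary for noiseless labels. We have not determined the best dependence on $\gamma$ and $m$ in Theorems 2 and 4. Finally, it would be useful to know when these learners can be implemented efficiently.

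# Supplementary Material

We use the Gibbs variational formula. For a probability measure $\pi$ and a bounded function $F$,
$$-\log\int e^{-F}d\pi=\min_Q\big\{\mathbb E_QF+\mathrm{KL}(Q\|\pi)\big\},\tag{1}$$
and the minimizer is proportional to $e^{-F}\pi$.

In Sections A and B, $S'$ is an auxiliary sample of $n$ records, independent of the private learner's data given $(P,f)$. Let $\nu$ be the law of $f$ given $(P,S')$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu\|\Lambda)=J+I(f;S'\mid P).\tag{2}$$

## A Matching an Arbitrary Learner

**Lemma 2.** *Let $f,g_1,\dots,g_k$ be independent draws from a law $\mu$ on mechanisms. For every $x$,*
$$\mathbb E\,\mathcal L_{x,f}(h_{\mathbf g})\le\min_h\mathbb E\,\mathcal L_{x,f}(h)+\sqrt{m/k}.$$

*Proof.* Put $p=\mathbb Ef(\cdot\mid x)$, $\hat p=\frac1k\sum_jg_j(\cdot\mid x)$, and $w=\ell(a(\hat p),\cdot)-\ell(a(p),\cdot)$. The excess loss is $\langle p,w\rangle$. Since $\langle\hat p,w\rangle\le0$ and $\|w\|_\infty\le1$, it is at most $\|p-\hat p\|_1$. Each $\hat p(y)$ has variance at most $p(y)/k$. Hence $\mathbb E\|p-\hat p\|_1\le\sum_y\sqrt{p(y)/k}\le\sqrt{m/k}$. ∎

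**Proof of Theorem 2.** Changing one record changes each weight, and so the normalizing constant, by a factor in $[e^{-\lambda},e^\lambda]$. Thus $M_1$ is $2\lambda$-DP, and $2\lambda\le\epsilon$.

Fix any law of the records. Write $\mathcal L$ and $\hat{\mathcal L}$ for the population and empirical loss of $h_{\mathbf g}$. Let $\pi=\Lambda^k$, and let $\hat Q$ be the distribution from which $M_1$ samples. By (1),
$$\lambda N\,\mathbb E_{\hat Q}(\mathcal L-\hat{\mathcal L})\le\mathrm{KL}(\hat Q\|\pi)+\log\int e^{\lambda N(\mathcal L-\hat{\mathcal L})}d\pi .$$
By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $N\lambda^2/8$. Also by (1), $\hat Q$ minimizes $\mathbb E_Q\hat{\mathcal L}+\mathrm{KL}(Q\|\pi)/(\lambda N)$. So every $Q$ that does not depend on the training data satisfies
$$\mathbb E\,\mathcal L(M_1)\le\mathbb E_Q\mathcal L+\frac{\mathrm{KL}(Q\|\pi)}{\lambda N}+\frac\lambda8.\tag{3}$$

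Apply (3) conditionally on $(P,f,S')$ with $Q=\nu^k$, and take expectations. Given $(P,S')$, the mechanism $f$ has law $\nu$ and is independent of $A(S')$. Lemma 2 therefore bounds the first term by $\mathcal R(A)+\sqrt{m/k}$.

Given $P$, the features of $S'$ are independent of $f$, and its labels have entropy at most $n\log m$. So $I(f;S'\mid P)\le n\log m$. With (2),
$$\mathcal R(M_1)\le\mathcal R(A)+\sqrt{\frac mk}+\frac{k(n\log m+J)}{\lambda N}+\frac\lambda8\le\mathcal R(A)+\frac\gamma3+\frac\gamma2+\frac\gamma8 .\qquad∎$$

**Proof of Corollary 1.** For part 1, suppose the exceptional set has measure at least $e^{-t}$. Draw $f$ from $\Lambda$ conditioned on that set. This task has $J\le t$ and contradicts Theorem 2.

For part 2, inequality (3) holds for any law of the full records. Apply it with $\nu$ equal to the posterior for the task restricted to $T$. Since $\Lambda\ge w_T\Lambda_T$, Lemma 1 and (2) give $\mathbb E\,\mathrm{KL}(\nu\|\Lambda)\le n\log m+\log(1/w_T)$. The rest of the proof is unchanged. ∎

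## B The Optimal Logarithmic Overhead

Each factor $\tilde g(y\mid x)^\tau$ lies in $[e^{-\epsilon/2},1]$, so $M_2$ is $\epsilon$-DP. Since $L\ge2$, we have $\tau\le1/4$ and $\tau(2+L)\le1$. For fixed $(P,f)$, define the nonincreasing function
$$\Phi(s)=\int e^{-s\Delta(g)}\Lambda(dg).$$

**Lemma 3.** *Fix $(P,f)$. Every mechanism $g$ satisfies $\Delta(g)\le2L\,H^2(f,\tilde g)$. Every fixed distribution $Q$ on mechanisms satisfies*
$$\mathbb E\Delta(\hat g)\le4\,\mathbb E_Q\Delta+\frac{8L}{\epsilon N}\Big(\mathrm{KL}(Q\|\Lambda)+\log\Phi(\tau N/4)\Big).\tag{4}$$

*Proof.* For $(x,y)\sim P\otimes f$, let $u=\log\big(f(y\mid x)/\tilde g(y\mid x)\big)$. Then $u\le L$ and $\mathbb Eu=\Delta(g)$. Put $\varphi(u)=e^{-u}-1+u$ and $w=e^{-u/2}$. Let $r\ge0$ be the mass that $P\otimes\tilde g$ gives to pairs with $f(y\mid x)=0$. Then
$$\Delta(g)=\mathbb E\varphi(u)+r,\qquad H^2(f,\tilde g)=\mathbb E(1-w)^2+r .$$
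We have $\varphi(u)=(1-w)^2+2(w-1-\log w)$. For $w\ge1$ the second summand is at most $(1-w)^2$. For $w<1$ it is at most $(1-2\log w)(1-w)^2$, by comparing power series in $1-w$. So $\varphi(u)\le(2+L)(1-w)^2$, which gives the first claim.

Next, $\varphi(\tau u)\le\tau\varphi(u)/2$ for all $u\le L$. For $u\le0$, the power series gives $\varphi(\tau u)\le\tau^2\varphi(u)$. For $0\le u\le L$, use $\varphi(\tau u)\le\tau^2u^2/2$ and $\varphi(u)\ge u^2/(2+u)$. Hence
$$\mathbb Ee^{-\tau u}=1-\tau\Delta(g)+\mathbb E\varphi(\tau u)\le e^{-\tau\Delta(g)/2}.$$

Let $\Sigma(g)$ be the sum of $u$ over the $N$ records. The law $\hat Q$ of $\hat g$ is proportional to $e^{-\tau\Sigma}\Lambda$. By Jensen's inequality,
$$\frac{\tau N}4\,\mathbb E_{\hat Q}\Delta\le\log\int e^{\tau N\Delta/4-\tau\Sigma}d\Lambda-\log\int e^{-\tau\Sigma}d\Lambda .$$
By Jensen's inequality and the preceding moment bound, the first logarithm has expectation at most $\log\Phi(\tau N/4)$. By (1), $-\log\int e^{-\tau\Sigma}d\Lambda$ has expectation at most $\tau N\,\mathbb E_Q\Delta+\mathrm{KL}(Q\|\Lambda)$. Dividing by $\tau N/4$ proves (4). ∎

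**Proof of Theorem 3.** Let $\Sigma'(g)$ be the sum of $u$ over $S'$. Mutual information is at most the average divergence to any law that depends only on $P$. Using the law $\int(P\otimes\tilde g)^n\Lambda(dg)$, we get
$$I(f;S'\mid P)\le\mathbb E\Big[-\log\int e^{-\Sigma'}d\Lambda\Big]\le-\mathbb E\log\Phi(n).$$
The second step is Jensen's inequality given $(P,f)$, since (1) is concave in $F$. Together with (2) and $\tau N/4\ge n$, this yields
$$\mathbb E\big[\mathrm{KL}(\nu\|\Lambda)+\log\Phi(\tau N/4)\big]\le J .$$
Apply (4) with $Q=\nu$, and let $g\sim\nu$. Then
$$\mathbb E\Delta(\hat g)\le4\,\mathbb E\Delta(g)+\frac{8LJ}{\epsilon N}.\tag{5}$$
The triples $(P,A(S'),f)$ and $(P,A(S'),g)$ have the same law. So $A(S')$ is as close to $g$ as it is to $f$, in distribution.

*Part 1.* Let $e(g)=\Pr_{x\sim P}(g(x)\ne f(x))$. The triangle inequality gives $\mathbb E\,e(g)\le2\alpha$. Since $-\log(1-\alpha)\le L\alpha$, every deterministic $g$ satisfies
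$$L\,e(g)\le\Delta(g)\le L\,(e(g)+\alpha).$$
Substituting in (5) and dividing by $L$ proves the claim.

*Part 2.* We have $H^2(g,\tilde g)\le2\alpha$. The triangle and Minkowski inequalities give $\mathbb EH^2(f,\tilde g)\le(2+\sqrt2)^2\alpha\le12\alpha$. By Lemma 3, $\mathbb E\Delta(g)\le24L\alpha$. Substitute in (5).

*Part 3.* Let $P$ be uniform on $D=\lfloor n/\log(4C)\rfloor$ points. Give the points independent labels, each equal to 1 with probability $p=4C\alpha<1/2$. Memorizing the sample and predicting 0 elsewhere has error at most $pe^{-n/D}\le\alpha$.

Suppose an $\epsilon$-DP learner with $N$ records outputs $h$ and has error at most $p/4$. For a uniform point $x$,
$$\Pr(h(x)=1\mid f(x)=1)\ge\tfrac34,\qquad\Pr(h(x)=1\mid f(x)=0)\le\tfrac p2 .$$
By Markov's inequality, $x$ appears more than $2N/D$ times in the sample with probability at most $1/2$. Couple the cases $f(x)=1$ and $f(x)=0$ so that only the records at $x$ differ. Applying differential privacy once for each such record gives $\frac34-\frac12\le e^{2\epsilon N/D}p/2$. So $N\ge D\log(1/(2p))/(2\epsilon)$, and $D\ge n/(2\log(4C))$ completes the proof. ∎

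## C Generalization at Every Input

A *noisy record* is one whose label has been kept with probability $\eta$ and otherwise redrawn uniformly.

**Lemma 4.** *Let $\eta\in(0,1]$, $c>0$ and $N\ge4n/(\eta^2c)$. For every $[0,1]$-valued function $\phi$ of $n$ records, there is a function $V$ of $N$ noisy records with the following property. For all $P$ and all $f\ge c$, with $S\sim(P\otimes f)^n$,*
$$\mathbb EV=\mathbb E\phi(S),\qquad\mathrm{Var}\,V\le\frac{n}{\eta^2cN}.$$

*Proof.* By averaging over permutations, assume $\phi$ is symmetric. For a function $\psi$ of one record, let $\bar\psi(x)$ be its uniform average over labels, and define
$$(T\psi)(x,y)=\bar\psi(x)+\frac{\psi(x,y)-\bar\psi(x)}\eta .$$
Then $T1=1$ and $\mathbb E[T\psi(x,\tilde y)\mid x,y]=\psi(x,y)$. Moreover,
$$(T\psi)(x,y)^2\le\frac4{\eta^2}\max_{y'}\psi(x,y')^2\le B\sum_{y'}f(y'\mid x)\psi(x,y')^2,\qquad B=\frac4{\eta^2c}.$$
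So $T$ has norm at most $\sqrt B$ from $L^2$ of the clean law to $L^2$ of the noisy law. Its $j$th tensor power has norm at most $B^{j/2}$.

Let $V$ be the average of $T^{\otimes n}\phi$ over all $n$-subsets of the noisy records. It has the required mean.

Write the orthogonal (Hoeffding) decomposition under the clean law as $\phi=\sum_{I\subseteq[n]}\phi_I$. Here $\phi_I$ depends only on the arguments in $I$ and has mean zero in each of them. The function $T^{\otimes I}\phi_I$ has the same two properties under the noisy law. These functions therefore form the orthogonal decomposition of $T^{\otimes n}\phi$.

In $V$, each of the $\binom Nj$ sets of $j$ records carries one degree-$j$ component, with coefficient $\binom nj/\binom Nj$. Since $\binom nj/\binom Nj\le(n/N)^j$ and $nB\le N$,
$$\mathrm{Var}\,V=\sum_{I\ne\emptyset}\frac{\binom n{|I|}}{\binom N{|I|}}\,\|T^{\otimes I}\phi_I\|^2\le\sum_{I\ne\emptyset}\Big(\frac{nB}N\Big)^{|I|}\|\phi_I\|^2\le\frac{nB}N\,\mathrm{Var}\,\phi\le\frac{nB}{4N}.\qquad∎$$

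**Proof of Theorem 4.** *Privacy.* Any two values of a likelihood factor have ratio at most $1+\eta m/(1-\eta)\le e^{2\eta m}$. Changing one noisy record therefore changes the posterior density by a factor of at most $e^{4\eta m}$. For $k$ draws the factor is at most $e^{\epsilon}$. For neighboring clean datasets, use the same noise on their common records and average.

*Imitating $A$.* Fix $P$, $A$ and $x$. Let $\mathcal C\subset\mathbb R^m$ be the convex hull of the vectors $\ell(a,\cdot)$. Its points correspond to randomized predictions. Put
$$v_f=\mathbb E_{S\sim(P\otimes f)^n}\,\ell\big(A(S)(x),\cdot\big)\in\mathcal C,$$
where the expectation includes the coins of $A$. Given $f$, the expected loss of $A$ at $x$ is $\langle f(\cdot\mid x),v_f\rangle$.

Suppose first that the minimum in the theorem is $1/c$. Apply Lemma 4 to each coordinate, and let $\hat v$ be the Euclidean projection of the resulting vector onto $\mathcal C$. Projection does not increase the distance to $v_f$, so
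$$\mathbb E\|\hat v-v_f\|_2\le\sqrt{mn/(\eta^2cN)}\le\gamma/3 .$$
The randomized prediction $\hat v$ thus has expected loss at most $\gamma/3$ above that of $A$.

Otherwise put $\beta=\gamma/(3n)$ and $f'=(1-\beta)f+\beta/m$. Noisy records from $f$ with parameter $\eta$ have the same law as noisy records from $f'$ with parameter $\eta/(1-\beta)\in[\eta,1]$. Since $f'\ge\gamma/(3mn)$, the same construction gives $\mathbb E\|\hat v-v_{f'}\|_2\le\gamma/3$. Samples of size $n$ from $f$ and $f'$ can be coupled to agree with probability at least $1-n\beta$. So $\|v_f-v_{f'}\|_\infty\le\gamma/3$, and $\hat v$ has expected loss at most $2\gamma/3$ above that of $A$.

*Comparing with the posterior.* In both cases $\hat v$ is computed from the noisy records without knowledge of $f$. Because $f$ is independent of $P$, the distribution sampled by $M_3$ is the law of $f$ given $P$ and the noisy records. Apply Lemma 2 conditionally on these. The expected loss of $M_3$ at $x$ exceeds that of $\hat v$ by at most $\sqrt{m/k}\le\gamma/3$. ∎

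## D The Universal Private Learner

We use the coding theorem (Li & Vitányi, 2008): if a fixed randomized machine, which need not always halt, outputs $w$ on input $z$ with probability $p$, then $K(w\mid z)\le\log_2(1/p)+O(1)$.

**Proof of Theorem 5.** Let $\kappa=K(f)$, and define
$$\mathcal B=\{g:K(g)\le\kappa,\ H^2(f,g)<8\alpha\},\qquad b=\lceil\log_2|\mathcal B|\rceil .$$
This set contains $f$. Kraft's inequality gives $b\le\kappa$ and $\Lambda(g)\ge2^{-K(g)}$. Hence $\Lambda(\mathcal B)\ge2^{b-1-\kappa}$.

Consider the following machine with input $(P,A,n,\alpha,\kappa,b)$.

1. Run the universal prefix machine on random bits to obtain a mechanism $g$. Each $g$ appears with probability at least $2^{-K(g)}$, which is a fixed constant times $\Lambda(g)$.
2. Draw $S\sim(P\otimes\tilde g)^n$ and compute $h=A(S)$.
3. Draw $i$ uniformly from $\{1,\dots,2^b\}$. Enumerate without repetition the mechanisms $g'$ with $K(g')\le\kappa$ and $H^2(g',h)<2\alpha$. Output the $i$th one, if it exists.

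Let $E$ be the event $H^2(f,h)<2\alpha$. On $E$, the list in step 3 contains $f$ and lies inside $\mathcal B$. The machine then outputs $f$ with probability $2^{-b}$.

If $S$ were drawn from $(P\otimes f)^n$, the event $E$ would have probability $p\ge1/2$, by Markov's inequality. Let $q$ be its probability in step 2 for a given $g$. Data processing gives
$$n\Delta(g)\ge\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge\tfrac12\log(1/q)-\log2,$$
so $q\ge e^{-2n\Delta(g)}/4$. The machine therefore outputs $f$ with probability $\Omega(2^{-b}\Phi(2n))$. By the coding theorem,
$$K(f\mid P)\le b-\log_2\Phi(2n)+K(A,n,\alpha)+O(\log(2+\kappa)).$$
Combining this with the bound on $\Lambda(\mathcal B)$ gives $\log\big(\Phi(2n)/\Lambda(\mathcal B)\big)\le J_K$.

Now apply (4) with $Q$ equal to $\Lambda$ conditioned on $\mathcal B$. Then $\mathrm{KL}(Q\|\Lambda)=-\log\Lambda(\mathcal B)$, and $\tau N/4\ge2n$, so the bracket in (4) is at most $J_K$. Every $g\in\mathcal B$ has $H^2(f,\tilde g)\le(\sqrt8+\sqrt2)^2\alpha=18\alpha$. By Lemma 3, $\Delta(g)\le36L\alpha$. The theorem follows. ∎

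## E The Attack

### E.1 Realizing a cluster problem on a non-causal diagram

Let $\mathcal X$ be a finite set with at least two points and uniform distribution $q_0$. Let $q_\theta$ be a distribution on $\mathcal X$ with a random parameter $\theta$. In the *ideal law*, the label is a fair bit. The input is drawn from $q_\theta$ if the label is 1, and from $q_0$ otherwise.

**Lemma 5.** *On every non-causal diagram and for every $\xi>0$, there is an independent prior whose record law is within total variation distance $\xi$ of the ideal law, for every $\theta$. One feature takes values in $\mathcal X$ and the others are constant.*

*Proof.* In each case below, one table depends on $\theta$ and the others are fixed, so the tables are independent. Nodes that are not mentioned are constant, with $Z=1$. A node ignores any parents that it is not said to use.

**Case I: $U_Y\cap U_X\neq\emptyset$.** Take a node $v$ in the intersection. It has a directed path to $Y$ that avoids $X$. It also has a directed path to $X$, which we stop at its first feature $w$. Let $v$ draw a fair bit, and copy the bit to every node of the two paths other than $w$. Let $w$ be drawn from $q_\theta$ or $q_0$ according to the bit. This gives the ideal law exactly.

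In the remaining cases, $U_Y\cap U_X=\emptyset$ and $U_Z$ meets both sets. Take a directed path from $U_X$ to $Z$, and shorten it to a path $\rho$ whose only node in $U_X$ is its first node $v$. Let $v$ draw $x\sim q_0$. Copy $x$ along a directed path from $v$ to $X$, stopping at the first feature, which may be $v$ itself. This second path lies in $U_X$, so it avoids $Y$.

**Case II: $\rho$ avoids $Y$.** Copy $x$ along $\rho$ up to a parent of $Z$. Take $v'\in U_Y\cap U_Z$. Neither $v'$ nor any of its descendants lies in $U_X$. Let $v'$ draw an independent fair bit. Copy it along directed paths to $Y$ and to a parent of $Z$. A hidden node that must carry both $x$ and the bit carries the pair. The label carries only the bit.

Let $Z=1$ with probability $q_\theta(x)$ if the bit is 1, and with probability $q_0(x)$ otherwise. Conditioning on $Z=1$ gives the ideal law exactly.

**Case III: $\rho$ passes through $Y$.** Fix $0<\beta\le\min\{\xi,1/|\mathcal X|\}$. Copy $x$ along $\rho$ up to a parent of $Y$. Let $Y=1$ with probability $\beta q_\theta(x)/q_0(x)$, so that $\Pr(Y=1)=\beta$. Copy $Y$ along the rest of $\rho$. Select every record with $Y=1$, and select a record with $Y=0$ with probability $\beta/(1-\beta)$.

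The selected label is a fair bit. Positive inputs have law $q_\theta$, and negative inputs have law $(q_0-\beta q_\theta)/(1-\beta)$. The distance from the ideal law is at most $\beta/(2(1-\beta))\le\xi$. ∎

### E.2 Proof of Theorem 6

Set
$$b=\Big\lceil\frac{N\sqrt{\log(1/\zeta)}}{\gamma d}\Big\rceil,\qquad D=64(2b+1)^2,\qquad t=\frac{2bd\gamma}N,\qquad\mathcal X=[d]\times\{\pm1\}^D .$$
Draw $\theta_{jl}\in[-1,1]$ independently for $j\in[d]$ and $l\in[D]$, with $(1+\theta_{jl})/2\sim\mathrm{Beta}(b,b)$. Then $\mu:=\mathbb E\theta_{jl}^2=1/(2b+1)$. Under $q_\theta$, the input $(j,z)$ has a uniform cluster $j$, and $z$ has independent coordinates with mean vector $\theta_j$. We first analyze the ideal law.

**A non-private learner.** From $12d$ records, store the first positive vector $z^*$ in each cluster. On an input $(j,z)$, predict 1 if cluster $j$ has a stored vector and $\langle z^*,z\rangle\ge D\mu/2$.

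The test cluster has no stored vector with probability $(1-1/(2d))^{12d}\le e^{-6}$. Otherwise, after averaging over $\theta$, the products $z_l^*z_l$ are independent signs. Their mean is $\mu$ for a positive test record and 0 for a negative one. By Hoeffding's inequality, the prediction is wrong with probability at most $e^{-D\mu^2/8}=e^{-8}$. The total error is below $0.003$.

**The score.** Let $h$ be the trained model, and let $h_j(z)\in[0,1]$ be the probability that it predicts 1 on $(j,z)$. Extend $h_j$ multilinearly to $[-1,1]^D$. Thus $h_j(a)$ is the mean of $h_j(z)$ when $z$ has independent coordinates with mean vector $a$. Define
$$v_j=\int_0^1\nabla h_j(s\theta_j)\,ds,\qquad\text{so that}\qquad\langle v_j,\theta_j\rangle=h_j(\theta_j)-h_j(0).$$
A positive record $(j,z)$ gets the score $\langle v_j,z-\theta_j\rangle$, and a negative record gets the score 0. The attack flags a record if its score exceeds $t$.

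**Fresh records.** Under the product law with mean $a\in(-1,1)^D$, the functions $(z_l-a_l)/\sqrt{1-a_l^2}$ are orthonormal and have mean zero. The coefficient of $h_j$ on the $l$th one is $\sqrt{1-a_l^2}\,\partial_lh_j(a)$. Bessel's inequality gives
$$\sum_l(1-a_l^2)\,\partial_lh_j(a)^2\le\mathrm{Var}\,h_j\le\tfrac14,\qquad\text{so}\qquad\|v_j\|_2\le\int_0^1\frac{ds}{2\sqrt{1-s^2}}<1 .$$
By Hoeffding's inequality, a fresh record is flagged with probability at most $\frac12e^{-t^2/2}\le\zeta/2$. Also, every score is at most $2\sqrt D\le48b$.

**Training records.** Let $r_j$ be the number of positive training records in cluster $j$, and let $\sigma_j$ be the sum of their vectors. Condition on the dataset and on $h$. The $\theta_{jl}$ remain independent, and Beta conjugacy gives them means $\sigma_{jl}/(r_j+2b)$. Therefore $\sigma_{jl}-r_j\theta_{jl}$ and $2b\,\theta_{jl}$ have the same conditional mean.

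By multilinearity, $v_{jl}$ is a function of $h$ and of the coordinates of $\theta_j$ other than $l$. It is thus conditionally independent of $\theta_{jl}$. Hence
$$\mathbb E\big[v_{jl}(\sigma_{jl}-r_j\theta_{jl})\big]=2b\,\mathbb E[v_{jl}\theta_{jl}].$$
The error of $h$ is $\frac1{2d}\sum_j\big(1-h_j(\theta_j)+h_j(0)\big)$. Write the learner's error under the ideal law as $1/2-\gamma'$. Summing over $j$ and $l$, the expected total score of the training records is
$$2b\sum_j\mathbb E\big[h_j(\theta_j)-h_j(0)\big]=4bd\gamma' .$$
Let $F$ be the number of flagged training records. The total score is at most $Nt+48bF$, and $Nt=2bd\gamma$. So
$$\mathbb EF\ge\frac{d\,(2\gamma'-\gamma)}{24}.$$

**Returning to the diagram.** Apply Lemma 5. The error of the non-private learner changes by at most $(12d+1)\xi$, and the probability of flagging a fresh record is at most $\zeta/2+\xi$. A learner with error at most $1/2-\gamma$ on the diagram has $\gamma'\ge\gamma-(N+1)\xi$. Finally, $\mathbb EF$ changes by at most $N^2\xi$.

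Choose $\xi$ small enough in terms of $d,N,\gamma,\zeta$ only. Then the non-private error is at most $0.01$, a fresh record is flagged with probability at most $\zeta$, and $\mathbb EF\ge\gamma d/25=\gamma n/300$. ∎
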